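\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Three behaviors from one Gaussian bound: a short proof of the
Yang--Zhu classification of Bayesian model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Significance.}
A Bayesian analysis can favor one of two equally inadequate models with near
certainty. The theorem that says when this happens is usually derived from the
large-sample theory of estimators and posterior distributions. We derive it
directly from the law of large numbers and the central limit theorem.

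\begin{abstract}
Yang and Zhu showed that, when two models fit equally well, the posterior model
probability may settle at a constant, remain random, or split between 0 and 1.
We give a short, self-contained proof of their classification. The
log-likelihood is written exactly as a linear term plus a quadratic form with
variable coefficients, and the law of large numbers is applied to those
coefficients. This gives one Gaussian bound on the whole of a compact parameter
space, and dominated convergence does the rest. No maximum likelihood estimate,
posterior concentration theorem or third derivative is used. The proof also
covers boundary points at which the score has mean zero, and it gives an exact
criterion separating the constant limit from the random one.
\end{abstract}

\section*{Introduction}

Posterior probabilities of evolutionary trees are often close to 1, even when
different analyses select different trees. The star-tree paradox isolates the
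phenomenon: sequences generated on an unresolved tree can strongly support a
resolved one, however long they are \cite{Lewis,Steel,Susko}. Yang and Zhu
\cite{YZ} placed this in a general classification. If two models are equally far
from the truth and their best-fitting distributions differ, the posterior picks
one of them at random and gives it nearly all the mass. If those distributions
agree, the smaller model wins, while for models of equal dimension the posterior
probability has a limiting distribution inside $(0,1)$.

The classification has precursors. Berk \cite{Berk} observed that the posterior
need not converge when the best fit is not unique. Vuong \cite{Vuong} obtained
the corresponding dichotomy for maximized likelihood ratios, and Hong and Preston
\cite{HP} contrasted the posterior odds of nested and nonnested models. Later,
Huggins and Miller \cite{HM} treated near ties and more than two models.

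When the models have free parameters, the difficulty lies in the marginal
likelihood. Yang and Zhu factor it into three terms by way of the maximum
likelihood estimate (MLE). They then quote a Laplace expansion and a
likelihood-ratio expansion from Dawid \cite{Dawid}, and the consistency and
asymptotic normality of the MLE from White \cite{White}. Huggins and Miller also
quote an expansion, from Clarke and Barron \cite{CB}.

Here we replace all of these ingredients by one lemma, whose proof takes about a
page. We state the results and illustrate them on the problems of \cite{YZ} in
the main text. The proofs are in the SI Appendix.

\section*{Results}

\subsection*{Problem description}

Let $X,X_1,X_2,\dots$ be independent with density $g$, and let $\E$ denote
expectation under $g$. Model $H_k$ has jointly measurable densities
$f_k(x|\theta)$, $\theta\in\Theta_k\subset\R^{d_k}$, and a proper prior density
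$\psi_k$. The Kullback--Leibler divergence $\E\log\{g(X)/f_k(X|\theta)\}$ has a
finite minimum $D_k$, attained at $\theta_k^*$. Put
\[
 M_k=\int\prod_{i=1}^n f_k(X_i|\theta)\,\psi_k(\theta)\dd\theta,\qquad
 L_k=\prod_{i=1}^n f_k(X_i|\theta_k^*),\qquad
 r(x)=\log\frac{f_1(x|\theta_1^*)}{f_2(x|\theta_2^*)} .
\]
With equal prior weights on two models, the posterior probability of $H_1$ is
$P_1=1/(1+e^{-\Delta_n})$, where $\Delta_n=\log(M_1/M_2)$. Note that
$\E r=D_2-D_1$. The models are \emph{indistinct} if $r(X)=0$ almost surely, and
\emph{distinct} otherwise. Two right models ($D_1=D_2=0$) are indistinct.

To state the regularity conditions, fix a model, drop $k$, and translate so that
$\theta^*=0$. Write
\[
 \ell(x,\theta)=\log\frac{f(x|\theta)}{f(x|0)},\qquad
 S_n(\theta)=\sum_{i=1}^n\ell(X_i,\theta),\qquad
 \kappa(\theta)=-\E\,\ell(X,\theta).
\]
The model is \emph{regular} if $d=0$, or if the following hold for some compact
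$B\subset\Theta$ and some $\delta>0$.
\begin{itemize}
\item[(R1)] Within distance $\delta$ of $0$, the set $B$ coincides with a closed
convex cone $\Gamma$ with nonempty interior. The restriction of $\psi$ to $B$ is
bounded, and is continuous and positive at $0$.
\item[(R2)] $\ell(x,\cdot)$ is continuous on $B$, and
$\E\sup_B|\ell(X,\cdot)|<\infty$. On $B\cap\{|\theta|\le\delta\}$ it is twice
continuously differentiable, with Hessian bounded by an integrable function
of $x$.
\item[(R3)] $\kappa>0$ on $B\setminus\{0\}$. The score $s(x)=\nabla\ell(x,0)$ has
mean zero and finite variance, and $J=-\E\nabla^2\ell(X,0)$ is positive definite.
\item[(R4)] Almost surely there is $\gamma>0$ such that $S_n\le-\gamma n$ on
$\Theta\setminus B$ for all large $n$.
\end{itemize}
The general theory in \cite{YZ} rests on White's setting, in which $\Theta$ is
compact and $\theta^*$ is an interior point. This is the case $B=\Theta$,
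$\Gamma=\R^d$, where \emph{(R4) is vacuous} and $\E s=0$ is the first-order
condition for a minimum. Condition (R4) serves only to admit unbounded parameter
spaces, unbounded priors and likelihoods that vanish somewhere. The SI Appendix
checks it for compact spaces with an unbounded prior, for normal means and for
multinomial data.

\subsection*{Characterization of Bayesian model selection}

For a regular model define
\begin{equation}\label{eq:F}
 Z_n=\frac1{\sqrt n}\sum_{i=1}^n s(X_i),\qquad
 m(h)=\psi(0)\,e^{-h^TJh/2}\,\mathbf 1_\Gamma(h),\qquad
 F(z)=\int e^{h^Tz}m(h)\dd h ,
\end{equation}
with $F=1$ if $d=0$. The lemma in the SI Appendix says that
\begin{equation}\label{eq:key}
 \log M=\log L-\tfrac d2\log n+\log F(Z_n)+o_p(1).
\end{equation}

To compare two models near their best fits, let $V\subset L^2(g)$ be the span of
the components of $s_1$ and $s_2$. Let $\nu_k$ be the image in $V$ of the measure
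$m_k(h)\dd h$ under $h\mapsto h^Ts_k$ (a unit mass at $0$ if $d_k=0$). Its
support, the closure of $\{h^Ts_k:h\in\Gamma_k\}$, is the \emph{tangent cone} of
$H_k$. We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}
Let $H_1$ and $H_2$ be regular.
\begin{itemize}
\item[(a)] If $D_1<D_2$, then $\Delta_n/n\to D_2-D_1$ and $P_1\to1$ in
probability.
\item[(b)] If $D_1=D_2$, the models are distinct and $C=\E r^2<\infty$, then
$C>0$ and $\Delta_n/\sqrt n\Rightarrow\N(0,C)$. Whatever the dimensions,
$P_1\Rightarrow\mathrm{Bernoulli}(\frac12)$ \textup{(type 3)}.
\item[(c)] If the models are indistinct and $d_1<d_2$, then
$\Delta_n=\frac12(d_2-d_1)\log n+O_p(1)$ and $P_1\to1$ in probability.
\item[(d)] If the models are indistinct and $d_1=d_2$, then
\[
 P_1\Rightarrow\frac{F_1(U_1)}{F_1(U_1)+F_2(U_2)},
\]
where $(U_1,U_2)$ is centered normal with the covariance of $(s_1(X),s_2(X))$.
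If $\nu_1=\lambda\nu_2$ for a constant $\lambda$, the limit is the constant
$\lambda/(1+\lambda)$ \textup{(type 1)}. Otherwise, and in particular whenever
the tangent cones differ, it has a distribution on $(0,1)$ with no atoms
\textup{(type 2)}.
\end{itemize}
\end{theorem}

Parts (b)--(d) contain all four rows of Table S1 of \cite{YZ}, whose derivation
also uses the finiteness of $C$. At interior points $F$ is a full Gaussian
integral, and in case (d)
\[
 \Delta_n\Rightarrow\log\frac{\psi_1(\theta_1^*)}{\psi_2(\theta_2^*)}
 +\frac12\log\frac{\det J_2}{\det J_1}
 +\frac12\left(U_1^TJ_1^{-1}U_1-U_2^TJ_2^{-1}U_2\right).
\]
This is the limit of the quantity called $\Delta A+\Delta B$ in \cite{YZ}.

If the two families coincide near $\theta^*$, they share $\Gamma$, $s$ and $J$.
The behavior is then of type 1, with
$\lambda=\psi_1(\theta^*)/\psi_2(\theta^*)$. For a fair coin and uniform priors
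on $(0.4,0.6)$ and $(0,1)$, this gives the value $\frac56$ found in \cite{YZ}.

Yang and Zhu associate type 1 only with identical or overlapping models, but
tangency can be enough. Let the truth be $\N(0,\Id)$ in the plane, and compare
$\N((t,0),\Id)$ with $\N((t,t^2),\Id)$, where $t$ is uniform on $[-1,1]$. These
models share a single distribution. Both have $s=x_1$ and $J=1$, so
$P_1\to\frac12$. The criterion in (d) is the exact form of their dividing line.

\subsection*{Problem 1. A fair coin and two biased models}

Let the true probability of heads be $0.5$, and let the models assert $0.4$ and
$0.6$. Then $r=\pm\log1.5$ with equal probabilities. Part (b) gives type-3
behavior, with $C=(\log1.5)^2$.

\subsection*{Problem 2. A fair balance and the sign of its bias}

Let the truth be $\N(0,1)$ and the models $\N(\mu,1/\tau)$ with $\mu\le0$ and
with $\mu\ge0$, under mirror-image half-normal priors. Both best fits lie at the
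boundary point $\mu=0$. Here $s=\tau x$ and $J=\tau$, and the cones are opposite
half-lines. Completing the square in \eqref{eq:F} gives
$F_1(z)/\{F_1(z)+F_2(z)\}=\Phi(-z/\sqrt\tau)$, where $\Phi$ is the standard
normal distribution function. By (d), $P_1\Rightarrow\Phi(\sqrt\tau\,G)$ with
$G\sim\N(0,1)$. This is type 2, and the limit is uniform when $\tau=1$.

\subsection*{Problem 3. A fair balance and two wrong variances}

Keep the same truth, and compare $\N(\mu,1/\tau_1)$ with $\N(\mu,1/\tau_2)$,
where $\tau_1\ne\tau_2$ and $\mu$ has a normal prior. The models are equally
wrong when $\log(\tau_1/\tau_2)=\tau_1-\tau_2$. Then
$r(x)=\frac12(\tau_2-\tau_1)(x^2-1)$, and (b) gives type 3 with
$C=\frac12(\tau_2-\tau_1)^2$.

\subsection*{Several models and the star tree}

\begin{corollary}
Let $H_1,\dots,H_K$ be regular, equally wrong and pairwise distinct, with equal
prior weights. Suppose that the variables
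$r_k=\log\{f_k(X|\theta_k^*)/f_1(X|\theta_1^*)\}$ have finite variances, and let
$Y$ be centered normal with their covariance. Then $(P_1,\dots,P_K)$ converges in
distribution to a random vertex of the simplex, the $k$th vertex having
probability $p_k=\PP\{Y_k>Y_j\text{ for all }j\ne k\}$. If the variables
$f_k(X|\theta_k^*)$ are exchangeable, then $p_k=1/K$.
\end{corollary}

For the four-species star tree with equal branch lengths, relabeling the species
preserves $g$ and induces every permutation of the three binary trees. Thus each
tree wins with probability $\frac13$ whenever the three are regular and distinct.
Yang and Zhu found numerically that they are distinct when rate variation among
sites is ignored.

The value $1/K$ is stated in \cite{YZ} without a symmetry assumption, but one is
needed; see also \cite{HM,Choi}. Take the truth $\N(0,\Id)$ in the plane and the
models $\N(a,\Id)$ with $a=(1,0)$, $(0,1)$ and $(-1,0)$. The winner is the model
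closest in angle to the sample mean, so the probabilities are
$\frac38,\frac14,\frac38$.

\section*{Discussion}

\subsection*{Where the proof is simpler}

The usual route to a Laplace expansion has separate global and local parts. One
first shows that the MLE or the posterior lies near $\theta^*$. One then controls
the Hessian nearby, expands about the MLE, and finally determines the distribution
of the MLE. The global part is separate because an error $o(n)$ in $S_n(\theta)$
is too large near $\theta^*$, while the Hessian near $\theta^*$ says nothing
about distant points.

We subtract the linear term and divide by $|\theta|^2$ \emph{before} averaging.
The law of large numbers then gives an error $o(n|\theta|^2)$, uniformly on $B$.
This is small compared with $n\kappa(\theta)$ at every distance from $\theta^*$,
so one estimate does both jobs. The only fluctuating quantity left in the integral
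is $Z_n$, which is already a normalized sum of independent variables. As no
likelihood equation is solved, boundary points with a centered score need no
extra argument.

The closest short arguments known to us are those of Miller \cite{Miller} and of
Bhattacharya and Pati \cite{BP}. Miller's Theorem 4 also uses dominated
convergence. It starts from a sequence of approximate maximizers, a cubic
remainder bound and a separation condition, which three further theorems derive
from bounds on third derivatives. Bhattacharya and Pati work at $\theta^*$, as we
do. They assume posterior concentration and a bound on the empirical process, and
determine $\log M$ only up to a bounded error, which does not give (d). Kleijn and
van der Vaart \cite{KV} obtain posterior concentration from tests, and Brunel
\cite{Brunel} uses convex analysis for log-concave models. These works cover
settings that ours does not, such as dependent data, growing dimension or
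nonsmooth likelihoods.

Our individual tools are classical. The exact Taylor formula is a form of
Hadamard's lemma, and the uniform strong law is in Jennrich \cite{Jennrich}.
Rescaling the posterior integral by $\sqrt n$ goes back to Laplace and Le Cam; see
\cite{BY}. Normalized remainders appear in Pollard \cite{Pollard} and in
Watanabe's standard form of the likelihood \cite{Watanabe}, quadratic bracketing
in Spokoiny \cite{Spokoiny}, and tangent cones in Chernoff \cite{Chernoff}. For
models without parameters the Corollary is essentially Theorem 3.2(1) of
\cite{HM}. Our contribution is the arrangement that removes the estimation and
concentration steps, together with the criterion in (d).

\subsection*{Other boundary points}

Yang and Zhu derive their general result at interior points and suggest that a
boundary should not change the type of behavior. The Theorem confirms this when
$\E s=0$. Parts (a) and (b) hold even without that condition, but (d) can fail
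(SI Appendix). The cause is the faster concentration at such points, studied by
Bochkina and Green \cite{BG}.

\section*{SI Appendix}

\subsection*{General theory for models without free parameters}

If all $d_k=0$, then $M_k=L_k$, and $\log(L_k/L_1)$ is a sum of $n$ independent
copies of $r_k$. Under the hypotheses of the Corollary the $r_k$ are centered, so
the central limit theorem gives
\begin{equation}\label{eq:clt}
 n^{-1/2}\bigl(\log(M_k/M_1)\bigr)_{k\le K}\Rightarrow Y .
\end{equation}
The Corollary follows from \eqref{eq:clt} alone. For $j\ne k$ the variable
$r_k-r_j$ is centered and not almost surely zero, so $Y_k-Y_j$ has positive
variance. Hence $\sum_kp_k=1$. Fix $\varepsilon\in(0,\frac12)$ and $\eta>0$. For
large $n$, we have $P_k>1-\varepsilon$ whenever $\log(M_k/M_j)>\eta\sqrt n$ for
all $j\ne k$. Letting $n\to\infty$ and then $\eta\to0$ gives
$\liminf\PP\{P_k>1-\varepsilon\}\ge p_k$. These $K$ events are disjoint, so their
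probabilities converge to the $p_k$. Exchangeability makes the $p_k$ equal. For
$K=2$ they equal $\frac12$ by the symmetry of the normal distribution.

\subsection*{General theory for models with free parameters}

\begin{lemma}
Equation \eqref{eq:key} holds for every regular model.
\end{lemma}

\begin{proof}
Assume $d\ge1$, since otherwise $M=L$. Matrix norms are operator norms.

\emph{Step 1: an exact Taylor formula.} For $\theta\in B$ put
$Q(x,\theta)=-\nabla^2\ell(x,0)+a(x,\theta)\Id$, where $a(x,0)=0$ and
\[
 a(x,\theta)=\frac{2\theta^Ts(x)+\theta^T\nabla^2\ell(x,0)\theta
 -2\ell(x,\theta)}{|\theta|^2}\qquad(\theta\ne0).
\]
By construction,
\begin{equation}\label{eq:exact}
 \ell(x,\theta)=\theta^Ts(x)-\tfrac12\theta^TQ(x,\theta)\theta
 \qquad\text{for all }\theta\in B .
\end{equation}
For $|\theta|\le\delta$, Taylor's theorem bounds $|a|$ by
$\sup_{0\le t\le1}\|\nabla^2\ell(x,t\theta)-\nabla^2\ell(x,0)\|$. For
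$|\theta|\ge\delta$, the definition bounds it by
$2|s|/\delta+\|\nabla^2\ell(x,0)\|+2\sup_B|\ell|/\delta^2$. So $Q(x,\cdot)$ is
continuous on $B$ and $\E\sup_B\|Q(X,\cdot)\|<\infty$.

\emph{Step 2: the law of large numbers.} Let
$Q_n(\theta)=n^{-1}\sum_iQ(X_i,\theta)$ and $\bar Q(\theta)=\E Q(X,\theta)$. Then
$\bar Q$ is continuous, $\bar Q(0)=J$, and
\begin{equation}\label{eq:lln}
 \sup_B\|Q_n-\bar Q\|\to0\qquad\text{almost surely.}
\end{equation}
Indeed, let $w_\eta(x)$ be the modulus of continuity of $Q(x,\cdot)$ at distance
$\eta$. Apply the strong law to $w_\eta$, and to $Q$ at the points of a finite
$\eta$-net of $B$. This bounds the upper limit in \eqref{eq:lln} by
$2\E w_\eta$, which tends to $0$ with $\eta$ by dominated convergence.

\emph{Step 3: one Gaussian bound.} Taking expectations in \eqref{eq:exact} gives
$\kappa(\theta)=\frac12\theta^T\bar Q(\theta)\theta$. The ratio
$\kappa(\theta)/|\theta|^2$ is continuous and positive on $B\setminus\{0\}$, and
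its lower limit at $0$ is positive because $J$ is positive definite. By
compactness it is at least some $2c>0$. By \eqref{eq:lln}, almost surely for all
large $n$,
\begin{equation}\label{eq:bound}
 \tfrac12\theta^TQ_n(\theta)\theta\ge c|\theta|^2
 \qquad\text{for all }\theta\in B .
\end{equation}

\emph{Step 4: dominated convergence.} We have
$M/L=\int_\Theta e^{S_n}\psi\dd\theta$. Substituting $\theta=h/\sqrt n$ and using
\eqref{eq:exact} gives the identity
\[
 n^{d/2}\int_Be^{S_n}\psi\dd\theta=\int e^{h^TZ_n}m_n(h)\dd h,\qquad
 m_n(h)=\psi(h/\sqrt n)\,e^{-h^TQ_n(h/\sqrt n)h/2},
\]
with $m_n=0$ outside $\sqrt nB$. Almost surely, $m_n\to m$ pointwise by (R1) and
\eqref{eq:lln}, and $m_n(h)\le(\sup_B\psi)e^{-c|h|^2}$ for large $n$ by
\eqref{eq:bound}. Hence, for every $R$,
\[
 \sup_{|z|\le R}\Bigl|\int e^{h^Tz}m_n(h)\dd h-F(z)\Bigr|
 \le\int e^{R|h|}\,|m_n(h)-m(h)|\dd h\to0\qquad\text{almost surely.}
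\]
By Chebyshev's inequality, $\PP\{|Z_n|>R\}\le\E|s|^2/R^2$ for all $n$. If
$B\ne\Theta$, the rest of $\Theta$ contributes at most $n^{d/2}e^{-\gamma n}$ for
large $n$, by (R4). Therefore $n^{d/2}M/L=F(Z_n)+o_p(1)$. Since $F$ is continuous
and positive, $1/F(Z_n)=O_p(1)$, and we may take logarithms.
\end{proof}

\begin{proof}[Proof of the Theorem and the Corollary]
Subtracting the two instances of \eqref{eq:key} gives
\begin{equation}\label{eq:delta}
 \Delta_n=\sum_{i=1}^nr(X_i)+\frac{d_2-d_1}2\log n
 +\log\frac{F_1(Z_{1,n})}{F_2(Z_{2,n})}+o_p(1).
\end{equation}
By the central limit theorem, the third term converges in distribution to
$\log\{F_1(U_1)/F_2(U_2)\}$. Part (a) now follows from the law of large numbers.
Since $\log(M_k/L_k)=O_p(\log n)$, equation \eqref{eq:clt} remains true with free
parameters, which proves (b) and the Corollary. For indistinct models the sum in
\eqref{eq:delta} vanishes, which proves (c) and the convergence in (d).

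It remains to decide when the limit in (d) is constant. If $V=\{0\}$, both $\nu_k$
are point masses at $0$ and the claim is immediate. Otherwise let $G$ be a
standard normal vector in the Euclidean space $V$. Its inner products with the
components of $s_1$ and $s_2$ have the law of $(U_1,U_2)$, so we may write
\[
 F_k(U_k)=\hat\nu_k(G),\qquad
 \hat\nu_k(y)=\int_Ve^{\langle v,y\rangle}\,\nu_k(\mathrm dv).
\]
If $\nu_1=\lambda\nu_2$, the ratio $\hat\nu_1(G)/\hat\nu_2(G)$ equals $\lambda$.
Conversely, suppose that the ratio takes a value $\lambda$ with positive
probability. The real-analytic function $\hat\nu_1-\lambda\hat\nu_2$ then vanishes
on a set of positive measure, hence everywhere. Moment generating functions
determine measures, so $\nu_1=\lambda\nu_2$. This is impossible when the supports
differ.
\end{proof}

This completes the proof of the classification. The remaining subsections concern
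examples and extensions.

\subsection*{Checking (R4)}

\emph{Unbounded priors.} Suppose that the conditions hold with $B=\Theta$, except
that $\psi$ is unbounded. Steps 1--3 do not involve the prior. They give
$S_n(\theta)\le n|\theta|(|\bar s_n|-c|\theta|)$ for large $n$, where the average
score $\bar s_n$ tends to $0$ almost surely. So (R4) holds when $B$ is replaced by
its intersection with a small closed ball about $0$, on which $\psi$ is bounded.

\emph{Problems 2 and 3.} Take $B=\Theta\cap[-1,1]$. For $|\mu|\ge1$ we have
$S_n(\mu)=n\tau(\bar X\mu-\mu^2/2)\le-n\tau/4$ as soon as $|\bar X|\le\frac14$.

\emph{Multinomial data.} For coins or site patterns, (R4) holds if
$\inf_{\Theta\setminus B}\kappa>0$. The observed frequencies are eventually at
least $(1-\varepsilon)g$, and $\log f\le0$. Hence, uniformly in $\theta$,
\[
 S_n(\theta)/n\le-(1-\varepsilon)\kappa(\theta)-\varepsilon\,\E\log f(X|0)+o(1),
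\]
and it suffices to take $\varepsilon$ small.

\subsection*{Boundary points with a nonzero mean score}

Drop the condition $\E s=0$, and define $Z_n$ with centered scores. Steps 1 and 2
are unchanged. Now
$\kappa(\theta)=-\theta^T\E s+\frac12\theta^T\bar Q(\theta)\theta$, and
$\kappa\ge0$ forces $\theta^T\E s\le0$ on $\Gamma$. So
$\kappa(\theta)\ge2c|\theta|^2$ on $B$ as before, and for large $n$
\[
 S_n(\theta)\le\sqrt n\,|\theta||Z_n|-cn|\theta|^2\le|Z_n|^2/(4c)
 \qquad(\theta\in B).
\]
On $B\cap\{|\theta|\le1/n\}$, which has prior mass of order $n^{-d}$, we have
$S_n\ge-|\bar s_n|-\sup_B\|Q_n\|/(2n)$. Thus $\log(M/L)=O_p(\log n)$, which is all
that (a), (b) and the Corollary require.

To see that (d) can fail, take the truth $\N(0,\Id)$ in the plane. Compare
$\N((1+t,0),\Id)$, $0\le t\le1$, with $\N((1,t),\Id)$, $|t|\le1$, under uniform
priors. The models are indistinct and of equal dimension. Once the first
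coordinate of the sample mean is at most $\frac12$, we have
$M_1/L_1\le\int_0^1e^{-nt/2}\dd t\le2/n$. By the Lemma, $M_2/L_2$ is of order
$n^{-1/2}$ in probability. Hence $P_1\to0$.

\subsection*{A remark on Problem 1}

For equally wrong, distinct models without parameters, \cite{YZ} also records the
approximation $\PP\{|\Delta_n|<A\}\approx2A/\sqrt{2\pi nC}$. This is not needed
for the classification. It is the classical local limit theorem for a centered
random walk with step variance $C\in(0,\infty)$ \cite[Section 3.5]{Durrett}, which
we do not reprove. Precisely, $\sqrt{2\pi nC}\,\PP\{|\Delta_n|<A\}=2A+o(1)$ unless
$r(X)$ is confined to a lattice $u+b\mathbb Z$. In that case, with $b$ maximal,
$2A$ must be replaced by $b$ times the number of points of $nu+b\mathbb Z$ in
$(-A,A)$. Problem 1 is a lattice case.

\begin{thebibliography}{99}\small

\bibitem{Lewis} Lewis PO, Holder MT, Holsinger KE (2005) Polytomies and Bayesian
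phylogenetic inference. \emph{Syst Biol} 54:241--253.

\bibitem{Steel} Steel M, Matsen FA (2007) The Bayesian ``star paradox'' persists
for long finite sequences. \emph{Mol Biol Evol} 24:1075--1079.

\bibitem{Susko} Susko E (2008) On the distributions of bootstrap support and
posterior distributions for a star tree. \emph{Syst Biol} 57:602--612.

\bibitem{YZ} Yang Z, Zhu T (2018) The good, the bad, and the ugly: Bayesian model
selection produces spurious posterior probabilities for phylogenetic trees.
arXiv:1810.05398. Journal version: \emph{Proc Natl Acad Sci USA} 115:1854--1859.

\bibitem{Berk} Berk RH (1966) Limiting behavior of posterior distributions when
the model is incorrect. \emph{Ann Math Stat} 37:51--58.

\bibitem{Vuong} Vuong QH (1989) Likelihood ratio tests for model selection and
non-nested hypotheses. \emph{Econometrica} 57:307--333.

\bibitem{HP} Hong H, Preston B (2012) Bayesian averaging, prediction and nonnested
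model selection. \emph{J Econometrics} 167:358--369.

\bibitem{HM} Huggins JH, Miller JW (2020) Reproducible model selection using
bagged posteriors. arXiv:2007.14845.

\bibitem{Dawid} Dawid AP (2011) Posterior model probabilities. \emph{Philosophy of
Statistics}, eds Bandyopadhyay PS, Forster MR (Elsevier), pp 607--630.

\bibitem{White} White H (1982) Maximum likelihood estimation of misspecified
models. \emph{Econometrica} 50:1--25.

\bibitem{CB} Clarke BS, Barron AR (1990) Information-theoretic asymptotics of
Bayes methods. \emph{IEEE Trans Inf Theory} 36:453--471.

\bibitem{Choi} Choi J, Spencer NA, Miller JW (2026) Robust model comparison using
likelihood as data. arXiv:2602.23355.

\bibitem{Miller} Miller JW (2021) Asymptotic normality, concentration, and
coverage of generalized posteriors. \emph{J Mach Learn Res} 22; arXiv:1907.09611.

\bibitem{BP} Bhattacharya A, Pati D (2020) Nonasymptotic Laplace approximation
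under model misspecification. arXiv:2005.07844.

\bibitem{KV} Kleijn BJK, van der Vaart AW (2012) The Bernstein--von Mises theorem
under misspecification. \emph{Electron J Stat} 6:354--381.

\bibitem{Brunel} Brunel V-E (2026) Bernstein--von Mises theorem for log-concave
posteriors. arXiv:2602.10256.

\bibitem{Jennrich} Jennrich RI (1969) Asymptotic properties of non-linear least
squares estimators. \emph{Ann Math Stat} 40:633--643.

\bibitem{BY} Bickel PJ, Yahav JA (1969) Some contributions to the asymptotic
theory of Bayes solutions. \emph{Z Wahrsch Verw Gebiete} 11:257--276.

\bibitem{Pollard} Pollard D (1985) New ways to prove central limit theorems.
\emph{Econometric Theory} 1:295--313.

\bibitem{Watanabe} Watanabe S (2009) \emph{Algebraic Geometry and Statistical
Learning Theory} (Cambridge Univ Press).

\bibitem{Spokoiny} Spokoiny V (2012) Parametric estimation. Finite sample theory.
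\emph{Ann Stat} 40:2877--2909.

\bibitem{Chernoff} Chernoff H (1954) On the distribution of the likelihood ratio.
\emph{Ann Math Stat} 25:573--578.

\bibitem{BG} Bochkina NA, Green PJ (2014) The Bernstein--von Mises theorem and
nonregular models. \emph{Ann Stat} 42:1850--1878.

\bibitem{Durrett} Durrett R (2019) \emph{Probability: Theory and Examples}, 5th ed
(Cambridge Univ Press).

\end{thebibliography}
\end{document}
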